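# The Large-Batch Bottleneck Law for Prefill–Decode Inference with KV-Cache Reservations Can Fail under FCFS and Holds under Fair Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-aware provisioning of prefill–decode (PD) disaggregated inference rests on a bottleneck law: a deployment serves requests at the smaller of its prefill capacity $P$ and its decode capacity $D$. We examine this law when requests reserve decode memory before prefill. The model has i.i.d. bounded request lengths, round-robin routing, context-dependent iteration times, and reservations that cover the whole output.

Under first-come, first-served (FCFS) prefill, the law is false in general. We construct a sequence of deployments, with extremely heterogeneous request lengths, in which each request is a vanishing part of a full batch. For $P>D$, their capacity is nevertheless asymptotic to $D(4P+D)/(4P+2D)$. Slowing prefill can raise their capacity by almost 20%, and a large backlog can overload them permanently.

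A change of prefill order restores the law. If each prefill instance divides its time equally among the decode instances waiting for it, then every workload in the model attains $(1-O(N^{-1/2}\log^{3/2}N))\min(P,D)$. Here $N$ is the number of average requests that fit in memory, and the constant depends on the workload's spread and the number of prefill instances. No scheduler exceeds $\min(P,D)$.

## 1 Introduction

An inference fleet with a limited power supply should run as few GPUs as its demand permits. Under PD disaggregation [2, 3], this means choosing the sizes of a prefill pool and a decode pool. Analytical methods compute a capacity for each pool and take the minimum [1, 4].

Yan et al. [1] observed that the pools are coupled. A request reserves key-value (KV) cache on its decode instance before prefill, so a prefill queue shrinks the decode batch. They account for this with a mean memory balance and Kingman's waiting-time approximation, and they match measured capacities with mean errors of at most 3%. Separate measurements on a production trace attribute about a fifth of decode memory to requests that are not yet decoding [5].

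The reservation also creates feedback. Decode completions trigger admissions, admissions load the prefill pool, and prefill delays change the speed of decode iterations. A balance of means does not show whether this loop settles. We therefore ask: *Does a PD deployment with reservations attain the capacity of its bottleneck pool, and if not, which scheduler does?*

Our contributions, for the model of Section 2, are as follows.

- **Failure under FCFS.** We determine the limiting capacity of a family of deployments with one prefill and two decode instances. It falls short of both the bottleneck law and the formula of [1] by up to one sixth (Theorem 1). The family uses extreme parameters and is a worst-case construction.
- **Permanent overload.** In this family, a load that is served from an empty start for a very long time can become unsustainable after one backlog (Corollary 1).
- **Optimality of fair sharing.** Sharing prefill time equally among decode instances attains the bottleneck law at large batch sizes, for every bounded joint distribution of lengths (Theorem 2). The rule needs no workload statistics or output predictions.
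- **A condition under which FCFS suffices.** FCFS asymptotically attains the law when decode capacity is computed at the longest possible iteration time (Theorem 3).

### 1.1 Related Work

**Capacity of LLM serving.** Dai et al. [6] prove throughput optimality for a class of work-conserving schedulers on single engines and acyclic networks. They also give failures under cyclic routing and batch-size limits. Nie et al. [7] give stability conditions for one engine with finite KV cache, and Lin et al. [8] study asymptotically optimal control of prefill–decode contention. These results do not treat decode memory held in a shared prefill queue. To our knowledge, this setting had no proof or disproof of the bottleneck law with context-dependent iteration times.

**Self-sustained congestion.** Ao et al. [9] find throughput-reducing cycles caused by memory growth and eviction. Metastable failures [10] have been traced to cache misses [11] and retries [12]. These mechanisms waste computation. In our construction, every request is computed exactly once.

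**Queueing networks and flow control.** Mutual starvation is a classical source of instability [13, 14] and of inefficiency in closed networks [15]. Product-form closed networks behave well at large populations [16], while FIFO window control can cluster packets [17]. The use of fair service to make large windows efficient is due to Hahne [18], and our rule is generalized processor sharing [19]. Our deadline argument follows service-curve analyses of window control [20]. The new difficulty is that a decode instance's speed depends on its contents. Our concentration lemma is a simple dyadic version of the discrepancy estimates of Leighton and Shor [21].

## 2 Problem Formulation

### 2.1 Workload and Deployment

Requests have i.i.d. length pairs $(\ell_{\rm in},\ell_{\rm out})$ with finite support. Write $g=\ell_{\rm out}\ge2$, and let $G$ be its maximum. The lengths determine a prefill time $S>0$, a reservation $w>0$, and costs $c(1),\dots,c(g-1)\ge0$. The request adds time $c(s)$ to its $s$th decode iteration. Put $c(s)=0$ for other $s$ and $K=\sum_sc(s)$, and assume $\mathbb EK>0$.

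The roofline model of [1] is the special case
$$S=a_P\ell_{\rm in}+b_P\ell_{\rm in}^2,\qquad w=\ell_{\rm in}+R,\qquad c(s)=b(\ell_{\rm in}+s)+t_{\rm req}.\tag{1}$$
We assume that the reservation covers the output, so nothing is evicted. A deployment with $n_P$ prefill and $n_D$ decode instances operates as follows.

**Routing.** Arrival $k$ is assigned to prefill instance $k\bmod n_P$ and decode instance $k\bmod n_D$. A common divisor splits the deployment into noninteracting copies, so we take $n_P$ and $n_D$ coprime. The requests of each decode instance then visit the prefill instances cyclically.

**Admission.** A decode instance has $C$ token slots. It admits its requests in order, each as soon as its $w$ slots are free. It *holds* a request from admission until the end of decode.

**Prefill.** Under *FCFS*, a prefill instance serves requests in order of admission. Under *fair sharing*, it keeps one FCFS queue per decode instance and divides its time equally among the nonempty queues. A request is *ready* once prefilled. Transfer time is ignored, as in [1].

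**Decode.** Iterations run back to back, even on an empty batch. Iteration $k$ ends at $T_k$, with $T_k=0$ for $k\le0$. It contains all unfinished requests that are ready by $T_{k-1}$. Its duration is $a>0$ plus their costs.

### 2.2 Serving Capacity and the Bottleneck Law

The *serving capacity* $\mu$ is the long-run completion rate when every decode instance has an infinite backlog. Every statement about $\mu$ applies almost surely to both the lower and the upper limit.

At one decode instance, let $F_x$ be the time at which request $x$ becomes ready, and let $\sigma_x=\min\{k:T_k\ge F_x\}$. The request is held just before each of the $g_x$ times $T_{\sigma_x},\dots,T_{\sigma_x+g_x-1}$. Hence
$$X_k:=\sum_xw_x\mathbf 1\{0\le k-\sigma_x<g_x\}\le C.\tag{2}$$
This leads to the pool capacities
$$P=\frac{n_P}{\mathbb ES},\qquad D=\frac{n_D}{a\,\mathbb E[wg]/C+\mathbb EK}.\tag{3}$$
Here $D/n_D$ is the counterpart of the full-pool decode capacity of [1].

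**Proposition 1 (Elementary bounds).** *Every prefill order has $\mu\le\min(P,D)$, and no routing or admission rule sustains a higher arrival rate. If $n_P=1$ and $C>w_{\max}$, then FCFS has $1/\mu\le1/P+1/D'$, where $D'$ is $D$ with $C$ replaced by $C-w_{\max}$.*

The proof is in Appendix A.1. To measure the size of a request relative to a batch, define
$$N=\frac C{\mathbb Ew},\quad \bar g=\frac{\mathbb E[wg]}{\mathbb Ew},\quad \Gamma=\max\Big\{\frac{\mathbb Ew}{w_{\min}},\frac G{\bar g}\Big\},\quad \Lambda=\max\Big\{\frac{w_{\max}}{\mathbb Ew},\frac{S_{\max}}{\mathbb ES},\frac{K_{\max}}{\mathbb EK}\Big\}.$$
We assume $N\ge3$ and set
$$\varepsilon=c_0\,n_P\sqrt{\Gamma\Lambda/N}\,\log^{3/2}N,\tag{4}$$
where $c_0$ is a sufficiently large absolute constant. The *bottleneck law* is the assertion that $\mu/\min(P,D)\to1$ whenever $\varepsilon\to0$.

## 3 Analytical Results

### 3.1 Serving Capacity

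**Theorem 1 (Failure under FCFS).** *Fix $r>3/4$ with $r\ne1$. There is a sequence of deployments with $n_P=1$, $n_D=2$ and costs (1) such that $P/D\to r$, $\varepsilon\to0$, and the formula of [1] predicts $(1+o(1))\min(P,D)$. Under FCFS,*
$$\frac\mu D\longrightarrow\begin{cases}r,&3/4<r<1,\\[2pt] \dfrac{4r+1}{4r+2},&r>1.\end{cases}$$
*For $r>1$, each decode instance contributes asymptotically half of $\mu$. Up to the unit of time, the sequences for different $r$ differ only in prefill speed.*

The limiting capacity thus drops from $D$ to $5D/6$ as prefill speed crosses the balance point. It is $0.99D$ at $r=0.99$, and above the balance point it does not regain that value until $r=24.5$.

**Theorem 2 (Optimality of fair sharing).** *For every workload and deployment of Section 2 with $\varepsilon\le1/10$, fair sharing has*
$$\mu\ge(1-2\varepsilon)\min(P,D).$$
*With Poisson arrivals at a rate below this bound and any finite initial backlog, sojourn times are eventually bounded by a stationary sequence that does not depend on the backlog.*

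In particular, fair sharing removes the entire limiting loss in Theorem 1. The next result shows that such a loss requires variable iteration times.

**Theorem 3 (FCFS at the slowest iteration time).** *Suppose that $\varepsilon\le1/10$, $n_D\le N$, and no iteration can last longer than $t_{\max}$. Then FCFS has*
$$\mu\ge(1-6\varepsilon)\min(P,D^-),\qquad D^-=\frac{n_DN}{\bar g\,t_{\max}}.$$

One can take $t_{\max}=a+C\max(c(s)/w)$. For the workload of [1] with 4096 input and 256 output tokens, this gives $D^-\ge0.96D$.

### 3.2 Power-Aware Provisioning

In the power model of [1], the power of a pool at a given request rate is nondecreasing in its instance count and grows at most proportionally to it. By Proposition 1, a required rate $\lambda_{\min}$ forces
$$n_P\ge\lambda_{\min}\mathbb ES,\qquad n_D\ge\lambda_{\min}\big(a\,\mathbb E[wg]/C+\mathbb EK\big).$$
Whenever Theorem 2 applies, these counts suffice under fair sharing after division by $1-2\varepsilon$ and rounding up. This determines the minimum power over all schedulers, up to that factor and rounding.

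Temporary power reduction, also studied in [1], leaves a backlog. Under FCFS, that backlog need not drain.

**Corollary 1 (Permanent overload).** *In the deployments of Theorem 1 with $r>1$, let arrivals be Poisson with rate $\gamma D$, where $(4r+1)/(4r+2)<\gamma<1$. Use FCFS.*

1. *From an empty start, with probability tending to one, no request waits for admission before time $\exp(\sqrt n)$. The index $n$ and the time unit are those of Section 4.1.*
2. *Fix a large $n$, and start with $Z$ unadmitted requests at each decode instance. With probability tending to one as $Z\to\infty$, both admission queues never empty and grow linearly.*

The proofs of Corollary 1 and Theorem 3 are in Appendices A.5 and A.8.

## 4 Serving Capacity under FCFS

In the construction, most memory is held by requests that cost almost no time. An instance that runs out of expensive requests therefore iterates quickly and admits a burst. If the other instance runs out while this burst is in prefill, it replaces its entire batch. That batch then starves the first instance.

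### 4.1 Construction

Let $\rho=2r>3/2$, let $n\to\infty$, and put $\theta=1/(\rho\log n)$ and $G=\lceil n^{10}\log^2n\rceil$. Implied constants may depend on $\rho$.

- With probability $n^{-2}$, a request is *long*. Its input length is uniform on the integers in $[0.8n^{50},1.2n^{50}]$. Independently, it needs five decode iterations with probability $1/\log n$, and one otherwise.
- Every other request is *short*. Its input length is one. Its number of decode iterations is geometric with mean $n^{10}$, truncated at $G-1$.

In (1), take $b_P=t_{\rm req}=0$ and
$$a_P=n^{-50},\quad b=\frac{\rho\,n^{-50}}{1+4/\log n},\quad a=\frac{n^{-10}}\theta,\quad R=3n^{53},\quad C=n^3(R+2n^{50}).$$
Both $a$ and $b$ are proportional to $\rho$, so changing $\rho$ amounts to changing prefill speed. These choices have three consequences.

1. Exactly $n^3$ requests fit, whatever their types. This remains true if an active request is charged its current context plus $R$, as in [1].
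2. A long request has $S\in[0.8,1.2]$ and mean decode cost $\rho+O(n^{-49})$. Each of its iterations exceeds $1.2$ by a positive constant.
3. A short request has $S=n^{-50}$, and all short requests together lengthen an iteration by at most $n^{-20}a$. Thus $G$ iterations without a long request take time $O(\log^3n)$.

It follows that $P\sim n^2$ and $D\sim2n^2/\rho$. Also $N\sim n^3$, $\Lambda=O(n^2)$ and $\Gamma=O(\log^2n)$, so $\varepsilon\to0$.

The formula of [1] returns $\min(P,2\mu_D)$, where $1/\mu_D=a\,\mathbb E[g-1]/B+\mathbb EK$ and the batch $B$ solves a memory balance. Divided by $R$, that balance reads
$$(1+o(1))n^3=B+\mu_D(\bar t_W+\mathbb ES),\qquad \bar t_W=\frac{\rho_P\,\mathbb ES^2}{2(1-\rho_P)\mathbb ES},\qquad \rho_P=\frac{2\mu_D}P<1.$$
Here $\mu_D=O(n^2)$ and $\bar t_W=O(1/(1-\rho_P))$. Either $B\ge n^3/3$, which gives $2\mu_D\sim D$, or $1-\rho_P=O(1/n)$. Since $2\mu_D\le(1+o(1))D$ always, the prediction is $(1+o(1))\min(P,D)$.

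### 4.2 Bursts and Collisions

A decode instance is *busy* while it holds a ready long request. Its *work* is the remaining decode cost of those requests. It is *dry* if it holds no long request, ready or not.

A time is *clean* if no long request is at the prefill instance, one decode instance is dry, and the other has work $yn\ge2$. We call $y$ the *gap*.

We reveal input lengths at admission, long output lengths just after prefill, and short output lengths one iteration at a time. Divide time into *slices* of length $n\log^3n$. A slice has a *typical start* if each instance's last $7n^3$ admissions include at most $8n$ long requests, and no held request has completed more than $G/2$ iterations.

**Lemma 1 (Regular slices).** *The long-run fraction of atypical starts is $o(1)$. Uniformly over typical starts, with probability $1-o(1)$ the slice is regular in the following sense.*

- *(R1) Among the next $n^4$ requests of either instance, every run of $k\le7n^3$ consecutive requests has prefill time $k/n^2\pm n^{0.6}$ and decode cost $\rho k/n^2\pm n^{0.6}$. It contains a long request if $k\ge n^{2.1}$. The slice admits fewer than $n^4$ requests.*
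- *(R2) An instance that is busy just before an iteration ends admits no long request at that end.*
- *(R3) Each instance holds $O(n)$ long requests throughout the slice.*

From now on, probabilities are conditional on a typical start, and pathwise claims concern a regular slice up to its end.

**Lemma 2 (Reaching a clean time).** *With probability $1-o(1)$, the prefill instance spends only $O(n\log^2n)$ time without a long request before the first clean time. If $\rho>2$, then with probability $1-o(1)$ a clean time occurs within $O(n\log^2n)$.*

**Lemma 3 (One step).** *Let time $0$ be clean with gap $y$. Call the dry instance $\mathsf A$ and the other $\mathsf B$. Put $V=1-e^{-\theta S}$, where $S$ is the prefill time of $\mathsf A$'s next long request. Outside an event of conditional probability $O(n^{-1/4})$, one of the following holds, with errors $O(n^{0.6})$ in all times and works.*

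- *(a) $V<y$. Time $n\min(y,\rho V)$ is clean with gap $|y-\rho V|$. Until then, both instances are busy except for $O(1)$ time.*
- *(b) $V>y$, which we call a collision. If $\rho<2$, the prefill instance has a long request at all times after $o(1)$. If $\rho>2$, time $(V+\rho)n$ is clean, with $\mathsf B$ dry and gap $1$. Until that time, $\mathsf B$ is busy except on $[yn,Vn]$, and $\mathsf A$ is busy except on $[\rho Vn,(1+V)n]$.*

The proofs are in Appendices A.2–A.4. For $\rho>2$, a collision costs the instance that caused it $(1+o(1))n$ time, although its burst had size only $O(\theta n)$.

### 4.3 Proof of Theorem 1

Apply Lemma 3 repeatedly from the first clean time. Each step makes its dry instance busy for time $\Omega(\theta n)$. A slice therefore contains $O(\log^4n)$ steps, and with probability $1-o(1)$ the lemma applies to all of them. The successive values of $S$ are i.i.d., and $V=(1+o(1))\theta S$ with $V\le1.2\theta$.

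**Time to a collision.** While $y>1.2\rho\theta$, each step reduces the gap by its duration divided by $n$. After that, the gap is at most $(1.2+o(1))\rho\theta$ until a collision.

From such a gap, a collision occurs within ten steps with probability bounded below. To see this, consider the times at which the two instances would finish their next four bursts if there were no collision. In units of $\rho\theta n$, their difference is
$$S_1+\dots+S_4-S_1'-\dots-S_4'-y/(\rho\theta)+o(1).$$
The limiting density of the signed sum is continuous and positive on $(-1.6,1.6)$. With probability bounded below, the two times are therefore within $0.7\theta n$ of each other. The later one then falls within the burst started at the earlier one, which is a collision.

Consequently, with probability $1-o(1)$, every small-gap phase in the slice has at most $(\log\log n)^2$ steps and takes time $o(n)$. The first collision comes within $O(n)$ of the first clean time.

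**The case $\rho<2$.** By Lemmas 2 and 3(b), the prefill instance works for a fraction $1-o(1)$ of the slice.

**The case $\rho>2$.** Apart from an $o(1)$ fraction, the slice consists of cycles that start with gap $1$. Each cycle reaches a collision after time $(1+o(1))n$ and ends $(\rho+o(1))n$ later. One instance fails to be busy for time $(1+o(1))n$, and the other for time $o(n)$.

We next show that these losses are shared equally. The accumulated error in the gap is $O(n^{-0.4}\log^4n)$, which is smaller than the margin $n^{-0.3}$ used in Appendix A.4. With probability $1-o(1)$, every cycle therefore follows the exact recursion $y\mapsto|y-\rho V|$ from $y=1$. Under that recursion, the losing instance changes between cycles independently, with some probability $p_n$.

A change occurs if a partial sum of the increments $\rho V$ lands in $(1-0.7\theta,1)$. Stop at the first partial sum beyond $1-10\rho\theta$. Its distance from $1$ lies in $[8.8,10]\rho\theta$. In units of $\rho\theta$, the sum of the next ten increments has a limiting density that is positive on $(8,12)$. Hence $p_n$ is bounded below, and each instance loses in a fraction $1/2+o(1)$ of the cycles. Each is thus busy for a fraction
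$$1-\frac1{2(1+\rho)}+o(1)=\frac{4r+1}{4r+2}+o(1)$$
of the slice, with probability $1-o(1)$.

**Long-run rates.** These fractions lie in $[0,1]$, and the estimates are uniform over typical starts. By Lemma 1 and the strong law for bounded martingale differences, they also hold as long-run time averages.

By the ordinary strong law, a request accounts on average for prefill time $(1+o(1))/n^2$ and busy time $(1+o(1))\rho/n^2$. Dividing gives $\mu\sim P$ for $\rho<2$, and the stated rate at each instance for $\rho>2$. ∎

## 5 Serving Capacity under Fair Sharing

Fix one decode instance and number its requests $1,2,\dots$. Let $e_q$ and $\alpha_q$ be the arrival and admission times of request $q$, with $\alpha_0=0$. Extend the i.i.d. lengths to indices $x\le0$, and give these fictitious requests $\sigma_x=-\infty$. Put
$$\lambda=(1-\varepsilon)\min(P,D)/n_D,\qquad d_0=0,\qquad d_q=\max(d_{q-1}+1/\lambda,\ \alpha_q).$$
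The deadlines $d_q$ advance at rate $\lambda$ unless a late admission pushes them back. We show that a shortage of memory almost never does so.

### 5.1 Prefill Guarantee and Good Indices

Requests in one residue class modulo $n_P$ share a queue, which is served at rate at least $1/n_D$. Looking back to the start of its busy period gives
$$F_x\le d_x+W_x,\qquad W_x=\sup_{k\ge0}\Big\{n_D\sum_{i=0}^kS_{x-in_P}-\frac{kn_P}\lambda\Big\}.\tag{5}$$

Let $f(h)=\mathbb E[w\mathbf 1\{g=h\}]/\mathbb Ew$, a distribution with mean $\bar g$. Put $\eta=\varepsilon/40$, $L=\lceil5\Gamma N\rceil+1$ and $J_q=\{q-n_PL+1,\dots,q\}$.

An *age vector* assigns $i_x\in\mathbb Z\cup\{\pm\infty\}$ to each $x\in J_q$ and is nonincreasing along each residue class. For example, $i_x=k-\sigma_x$ is an age vector. Call $q$ *good* if, for every age vector,
$$\Big|\sum_{x\in J_q}\Big(w_x\mathbf 1\{g_x>i_x\}-\mathbb Ew\sum_{h>i_x}f(h)\Big)\Big|\le\eta C,\tag{G1}$$
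$$\Big|\sum_{x\in J_q}\sum_{s\le i_x}\big(c_x(s)-\mathbb Ec(s)\big)\Big|\le\eta N\,\mathbb EK,\tag{G2}$$
and also
$$W_x\le\varepsilon N/(4\lambda)\quad\text{for all }x\in J_q.\tag{G3}$$
Goodness depends only on the lengths. Uniformity over ages lets us ignore the dependence between a request's lengths and the time at which it joins the batch.

**Lemma 4 (Most indices are good).** *If $\varepsilon\le1/10$, an index is bad with probability at most $N^{-6}$.*

**Lemma 5 (Recent requests).** *If $q$ satisfies (G1) and $T_j\ge\alpha_{q-1}$, then every request $x\le q$ with $\sigma_x>j-2G$ lies in $J_q$.*

The proofs are in Appendices A.6 and A.7.

### 5.2 Memory Balance and Elapsed Time

Let $U_k$ count the requests $x\ge1$ with $\sigma_x\le k$. For any sequence $Y$, write $\nabla Y_k=Y_k-\sum_hf(h)Y_{k-h}$.

The memory limit bounds $\nabla U$. Elapsed time is, up to a small error, a linear term plus a convolution of $U$. Since $\nabla$ commutes with convolution, the memory limit also bounds $\nabla T$, however irregular the individual iterations are.

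**Lemma 6 (Admission before the deadline).** *If $q$ is good and $\alpha_q>e_q$, then $\alpha_q<d_q$.*

*Proof.* A delayed admission occurs when memory is released, so $\alpha_q=T_j$ for some $j$. All requests from $q$ onward have $\sigma_x>j$. For $j-G\le k\le j$, Lemma 5 and (G1) give
$$\sum_{x\in J_q}w_x\mathbf 1\{g_x>k-\sigma_x\}=\mathbb Ew\Big(q-\sum_hf(h)U_{k-h}\Big)\pm\eta C.\tag{6}$$
Using ages $\pm\infty$, they also give $\sum_{x\in J_q}w_x\mathbf 1\{\sigma_x>k\}=\mathbb Ew\,(q-U_k)\pm\eta C$. The difference of the two left sides is $X_k$. By (2),
$$\nabla U_k\le(1+2\eta)N.\tag{7}$$

The first request admitted at $T_j$ did not fit just before $T_j$. For $k=j$, the left side of (6) counts that request and all requests then held, so it exceeds $C$. Hence
$$q-\sum_hf(h)U_{j-h}>(1-\eta)N.\tag{8}$$

For $h\le G$, Lemma 5 and two applications of (G2) give
$$T_j-T_{j-h}\le ah+\sum_s\mathbb Ec(s)\,(U_{j-s}-U_{j-s-h})+2\eta N\,\mathbb EK.$$
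Average over $f$ and use (7). Since $a\bar g+N\mathbb EK=Nn_D/D$,
$$\nabla T_j\le a\bar g+(1+4\eta)N\,\mathbb EK\le(1+4\eta-\varepsilon)N/\lambda.\tag{9}$$

Finally, let $x$ be the first request with $\sigma_x>j-h$. Then $x\in J_q$ and $x\le U_{j-h}+1$. By (5) and (G3),
$$T_{j-h}<F_x\le d_q-\frac{q-1-U_{j-h}}\lambda+\frac{\varepsilon N}{4\lambda}.$$
Average over $f$, add (9), and use (8):
$$\lambda(T_j-d_q)\le(5\eta-3\varepsilon/4)N+1<0.\qquad∎$$

### 5.3 Proof of Theorem 2

An instance holds at most $\Gamma N$ requests. If it admits no more, all of them finish within
$$\Delta=\Gamma Nn_DS_{\max}+aG+\Gamma NK_{\max}\le2\Gamma\Lambda n_PN/\lambda\le N^2/\lambda.$$
Thus $\alpha_q\le\max(\alpha_{q-1},e_q)+\Delta$ for every $q$. Together with Lemma 6, this gives
$$\alpha_q\le d_q\le\max(d_{q-1},e_q)+\beta_q,\qquad \beta_q=1/\lambda+\Delta\mathbf 1\{q\text{ is bad}\}.\tag{10}$$

Admissions therefore occur no later than departures from a single-server queue with service times $\beta_q$. These times are stationary and ergodic, and $\mathbb E\beta_q\le(1+N^{-4})/\lambda$. With all $e_q=0$, the ergodic theorem gives
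$$\mu\ge\frac{n_D\lambda}{1+N^{-4}}\ge(1-2\varepsilon)\min(P,D).$$

For Poisson arrivals below this bound, the comparison queue has stationary ergodic input and load less than one. By Loynes's theorem [22], such a queue couples in finite time with its stationary version from any finite initial workload. The time from admission to completion is deterministically bounded, which proves the second claim. ∎

**Renewed reservations.** In [1], an active request is charged its current context plus $R$. This charge lies between $w$ and $(1+\xi)w$, where $\xi=\max(g/w)\le1$. In Lemma 6, the only change is that $1-\eta$ in (8) becomes $(1+\xi)^{-1}-\eta$. Theorem 2 therefore holds under that accounting with $D/(1+\xi)$ in place of $D$.

## 6 Conclusion

For large batches and reservations that cover the output, the best serving capacity of a PD deployment is asymptotically $\min(P,D)$, and fair sharing attains it. FCFS can lose a constant fraction of that capacity, gain from slower prefill, and fail to recover from a backlog.

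For one prefill instance and $\varepsilon\to0$, the worst-case value of $\mu/\min(P,D)$ under FCFS lies between $1/2$ and $5/6$. Its exact value remains open, as does the possibility of a failure for one fixed workload. The constant in (4) has not been optimized, so the bounds are not numerical predictions for the batch sizes measured in [1].

## References

[1] M. Yan, H. Wang, L. Biao, H. J. Chao, S. Q. Zhang, W. Cui. Analytical power-aware provisioning for prefill–decode disaggregated AI inference. arXiv:2609.24639.

[2] P. Patel et al. Splitwise: Efficient generative LLM inference using phase splitting. ISCA, 2024.

[3] Y. Zhong et al. DistServe: Disaggregating prefill and decoding for goodput-optimized large language model serving. OSDI, 2024.

[4] A. Pandey, D. Cheng, S. Sharma, A. Gumaste. Analytical modeling and optimal GPU provisioning for disaggregated LLM inference. arXiv:2611.28760.

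[5] Q. Yang et al. Who moved my decode memory? Recovering lost KV cache in disaggregated LLM serving. arXiv:2612.41918.

[6] J. G. Dai, T. Deng, Y. Li, T. Peng. Throughput-optimal scheduling algorithms for LLM inference and AI agents. arXiv:2504.07347.

[7] C. Nie, N. Si, Z. Zhou. A queueing-theoretic framework for stability analysis of LLM inference with KV cache memory constraints. arXiv:2605.04595.

[8] R. Lin, Z. Ding, Z. Han, J. Zhang. Large-scale LLM inference with heterogeneous workloads: Prefill-decode contention and asymptotically optimal control. arXiv:2602.02987.

[9] R. Ao, J. Dong, G. Luo, D. Simchi-Levi. Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555.

[10] N. Bronson, A. Aghayev, A. Charapko, T. Zhu. Metastable failures in distributed systems. HotOS, 2021.

[11] C. Lu, B. Zhou, Y. Lin, D. Ustiugov. When cache pressure becomes a trap: Metastability in agent serving. arXiv:2611.02543.

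[12] X. Zhang, F. Wang. Cancellation is not enough: What retries leave behind in an overloaded LLM engine. arXiv:2611.08684.

[13] P. R. Kumar, T. I. Seidman. Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Trans. Automat. Control* 35, 1990.

[14] M. Bramson. Instability of FIFO queueing networks. *Ann. Appl. Probab.* 4, 1994.

[15] J. M. Harrison, V. Nguyen. Some badly behaved closed queueing networks. In *Stochastic Networks*, Springer, 1995.

[16] J. Anselmi, B. D'Auria, N. Walton. Closed queueing networks under congestion: Nonbottleneck independence and bottleneck convergence. *Math. Oper. Res.* 38, 2013.

[17] L. Zhang, S. Shenker, D. D. Clark. Observations on the dynamics of a congestion control algorithm: The effects of two-way traffic. SIGCOMM, 1991.

[18] E. L. Hahne. Round-robin scheduling for max-min fairness in data networks. *IEEE J. Sel. Areas Commun.* 9, 1991.

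[19] A. K. Parekh, R. G. Gallager. A generalized processor sharing approach to flow control in integrated services networks: The single-node case. *IEEE/ACM Trans. Netw.* 1, 1993.

[20] R. Agrawal, R. L. Cruz, C. Okino, R. Rajan. Performance bounds for flow control protocols. *IEEE/ACM Trans. Netw.* 7, 1999.

[21] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.

[22] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 1962.

## A Additional Derivations and Proofs

### A.1 Proof of Proposition 1

If a decode instance has completed $k$ iterations by time $t$, then (2) gives $kC\ge\sum w_xg_x$, summed over its finished requests. Hence $t\ge\sum(aw_xg_x/C+K_x)$. Total prefill work is at most $n_Pt$. Summing over instances and applying the strong law gives the upper bound. The same argument covers any rule that finishes all but $o(t)$ arrivals by time $t$.

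Now let $n_P=1$ with infinite backlogs, so that admissions occur only at iteration boundaries. If a request held just before $T_k$ is not ready at $T_k$, then prefill worked throughout iteration $k$. Otherwise $X_k>C-w_{\max}$. Up to a bounded term, $t$ is therefore at most the total prefill working time plus $\sum(aw_xg_x/(C-w_{\max})+K_x)$ over this instance's finished requests. Average over decode instances and apply the strong law. ∎

### A.2 Proof of Lemma 1

A run of $7n^3$ requests contains more than $8n$ long ones with probability $e^{-\Omega(n)}$. A request needs more than $G/2$ iterations with probability $e^{-\Omega(\log^2n)}$. Admission rates, holding times and times between admissions are deterministically bounded by polynomials in $n$. The ergodic theorem for the length sequences now gives the first claim.

After a typical start, each short request reaches the truncation point with superpolynomially small probability. At a cost of $o(1)$, we may treat the remaining lifetimes of short requests as independent geometric variables.

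The estimates in (R1) follow from Bernstein's inequality, the bound $(1-n^{-2})^k\le e^{-k/n^2}$, and a union bound. Only $O(n\log^3n)$ long requests can be prefilled in a slice. It therefore admits $O(n^{3.1}\log^3n)$ requests.

When a long request becomes ready, all later requests admitted by its instance are still at prefill, so there are fewer than $n^3$ of them. It finishes within six iteration ends, each of which admits at most $n^3$ requests. Every held long request is thus among the last $7n^3$ admitted. This proves (R3).

Only $O(n\log^3n)$ iteration ends in the slice find their instance busy. The probability that a short request finishes at any of them is $O(n^{-6}\log^3n)$. Each of the $O(n\log^3n)$ long requests that finish is replaced by a long one with conditional probability $n^{-2}$. A union bound proves (R2). ∎

While an instance is busy, its work is processed at rate one, apart from $O(a)$ time per iteration. These corrections total $o(1)$ in a slice.

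### A.3 Proof of Lemma 2

An interval with no long request at prefill has length $O(n)$. Indeed, by (R3) both instances are dry within $O(n)$. Within a further $O(\log^3n)$ they would replace all their requests, and (R1) forces a long admission.

If $\rho>2$, an interval with a long request always at prefill also has length $O(n)$. If its length is $t$, then (R1) and (R3) show that it delivers decode cost $\rho t-O(n)$. The instances process at most $2t$ and store $O(n)$.

Call a time a *clearing* if a long request becomes ready and leaves no long request at prefill. The output length of that request is independent of the past. Its two possible values change the difference between the instances' works by at least $4.8$. With conditional probability at least $1/\log n$, the works therefore differ by at least $2.4$.

In that case, (R2) prevents long admissions until the instance with less work is dry, and that time is clean. The probability that the first $\lceil\log^2n\rceil$ clearings all fail is $O(1/n)$. Both claims follow. ∎

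### A.4 Proof of Lemma 3

**Bursts.** A *burst* is the run of requests that a dry instance admits until it becomes busy. Suppose that a burst has $vn^3+O(n^{2.2})$ requests, that its prefill starts at time $t$, and that no long request of the other instance is interleaved with it. By (R1), its prefill ends at $t+vn\pm O(n^{0.6})$.

Its long requests become ready at most $1.2+o(1)$ apart, and each stays unfinished for longer than that. The instance is therefore continuously busy from $t+O(1)$ until they have all finished. By (R2) it admits no further long request, so it runs dry at $t+\rho vn\pm O(n^{0.6})$.

**The first burst.** The $n^3$ short requests held by $\mathsf A$ at time $0$ are ready within $O(n^{-47})$. By Hoeffding's inequality and a union bound over iterations, the number of them finished by time $s$ is $n^3(1-e^{-\theta s})\pm O(n^2)$ for as long as $\mathsf A$ is not busy. The failure probability is superpolynomially small.

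By (R1), $\mathsf A$ admits a long request before time $n^{-0.8}$. Instance $\mathsf B$ admits none before time $2$, so this request is ready at $S+O(n^{-0.8})$. At most $n^{2.1}$ new requests precede it, and these are the only new requests that can finish earlier. Thus $\mathsf A$ produces a burst with $v=V$.

The value $S$ is independent of $y$. Except with probability $O(n^{-0.3}/\theta)$, both $|V-y|$ and $|\rho V-y|$ exceed $n^{-0.3}$. Assume this from now on. If $V<y$, the burst leaves prefill before either instance runs dry, which proves (a).

**Replacement of a full batch.** Suppose an instance runs dry at time $t$. Suppose also that the other instance has a fully admitted burst whose prefill ends at $t'\ge t+n^{0.65}$, and that the other instance is busy throughout $[t,t'+2]$.

The dry instance's requests at prefill form a run of short requests, so there are at most $n^{2.1}$ of them. All its other requests finish within $O(\log^3n)$, and their replacements queue behind the burst. Its first new long request becomes ready between $t'$ and $t'+2$. At most $n^{2.1}$ new requests can finish before then. It therefore produces a burst with $v=1$, whose prefill starts at $t'+o(1)$. By (R2), no long request of the other instance is interleaved with it.

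**Collision.** Let $V>y$. Apply the preceding argument to $\mathsf B$, with $t=yn$ and $t'=Vn$. Its burst occupies prefill on $[Vn,(V+1)n]$, and it runs dry at $(V+\rho)n$.

Apply it next to $\mathsf A$, with $t=\rho Vn$ and $t'=(V+1)n$. Its burst occupies prefill on $[(V+1)n,(V+2)n]$, and it runs dry at $(V+1+\rho)n$.

If $\rho>2$, prefill has no long request when $\mathsf B$ runs dry, and $\mathsf A$ then has work $n\pm O(n^{0.6})$. If $\rho<2$, the owner of each full burst runs dry while the next full burst is in prefill, with a margin of order $n$ on both sides. The argument then repeats until the slice ends. This proves (b). ∎

### A.5 Proof of Corollary 1

For part 1, remove the memory limit and divide time into intervals of length $h=n^{0.9}$. By Bernstein's inequality, there is a constant $c>0$ such that each interval has the following properties with probability $1-e^{-\Omega(h)}$. It brings $O(n^2h)$ requests, prefill work at most $(1-c)h$, and decode cost at most $(1-c)h$ to each instance. With probability $1-o(1)$, this holds for all intervals up to time $2\exp(\sqrt n)$.

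Prefill delays are then $O(h)$. In any interval of length $t$, the cost that becomes ready at an instance is at most $(1-c)t+O(h)$. Its work is therefore always $O(h)$, and it is busy for at most $(1-c/2)t+O(h)$ of that interval.

A sufficiently long interval of length $O(h)$ thus contains more than $G$ iterations. Every request leaves within $O(h)$, so only $O(n^{2.9})<n^3$ requests are present. The memory limit never binds.

For part 2, use the same length sequences in the system with infinite backlogs. By Theorem 1, for large $n$ each instance admits requests at a long-run rate below $\gamma D/2$. The supremum over time of admissions minus arrivals is then almost surely finite. When $Z$ exceeds both suprema, the two systems coincide forever, and both queues grow linearly. ∎

### A.6 Proof of Lemma 4

Let $\varphi_1,\dots,\varphi_L:\mathbb Z\to[0,1]$ be i.i.d. nondecreasing functions that vanish for $i\le0$ and are constant for $i\ge G$. Let $\bar\varphi$ be their mean and $\delta=\bar\varphi(G)$, and suppose $1\le z\le L\delta$. We claim that, with probability at least $1-3Le^{-z}$,
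$$\sup_{i_1\ge\dots\ge i_L}\Big|\sum_x\big(\varphi_x(i_x)-\bar\varphi(i_x)\big)\Big|=O\big(\sqrt{L\delta z}\,\log L\big).\tag{11}$$

Put $v=\bar\varphi/\delta$. Spread the mass $\varphi_x(i)-\varphi_x(i-1)$ uniformly over the rectangle $(\frac{x-1}L,\frac xL]\times(v(i-1),v(i)]$. The resulting random measure on the unit square has mean $L\delta$ times area. The sum $\sum_x\varphi_x(i_x)$ is its mass below a monotone staircase.

Let $l^*$ be the largest $l$ with $L\delta4^{-l}\ge z$. The mass of a dyadic square of side $2^{-l}$ is a sum of independent variables in $[0,1]$. For $l\le l^*$, Bernstein's inequality bounds its deviation by $3\cdot2^{-l}\sqrt{L\delta z}$, except with probability $2e^{-z}$. There are at most $4L/3$ such squares.

A monotone boundary crosses the interiors of fewer than $2^{l+1}$ squares of level $l$. The region below it therefore decomposes into at most $4\cdot2^l$ squares at each level $l\le l^*$, plus a remainder inside $2^{l^*+1}$ squares of level $l^*$. Each level contributes $O(\sqrt{L\delta z})$. The remainder contributes $O(2^{l^*}z)=O(\sqrt{L\delta z})$. This proves (11).

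Take $z=10\log N$. Apply (11) in each residue class to $w\mathbf 1\{g\le i\}/w_{\max}$ and to $\sum_{s\le i}c(s)/K_{\max}$. In both cases $\delta\ge1/\Lambda$. The condition $\varepsilon\le1/10$ ensures $L\delta\ge z$ and $n_PL\le N^2$. The relative errors in (G1) and (G2) are
$$O\big(n_P\sqrt{\Gamma\Lambda/N}\,\log^{3/2}N\big),$$
which is at most $\eta$ for large $c_0$. The failure probability is at most $6N^{-8}$.

For (G3), put $Z=\lambda n_DS/n_P$, so that $0\le Z\le\Lambda$ and $\mathbb EZ\le1-\varepsilon$. With $\vartheta=\varepsilon/\Lambda$,
$$\mathbb Ee^{\vartheta Z}\le1+\vartheta(1+\varepsilon)\mathbb EZ\le e^\vartheta.$$
The maximal inequality for nonnegative supermartingales gives
$$\Pr\Big\{\sup_k\sum_{i\le k}(Z_i-1)>y\Big\}\le e^{-\varepsilon y/\Lambda}.\tag{12}$$
Take $y=\varepsilon N/(4n_P)-1$. Each $W_x$ then violates (G3) with probability at most $N^{-10}$. A union bound completes the proof. ∎

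### A.7 Proof of Lemma 5

Suppose the claim fails. Then all $L$ members of some residue class in $J_q$ have $\sigma_x>j-2G$. Those with $x<q$ and $\sigma_x>j$ are all held just after $T_j$, so there are at most $\Gamma N$ of them.

An initial segment $I$ of the class, of size at least $4\Gamma N$, therefore has $j-2G<\sigma_x\le j$. Summing (2) over $j-2G<k<j+G$ gives $\sum_Iw_xg_x\le3GC$.

On the other hand, each sum $\sum_Iw_x\mathbf 1\{g_x>i\}$ is a difference of two sums covered by (G1). Summing over $0\le i<G$ gives
$$\sum_Iw_xg_x\ge|I|\,\bar g\,\mathbb Ew-2\eta GC\ge(4-2\eta)GC,$$
a contradiction. ∎

### A.8 Proof of Theorem 3

Now let $\lambda=(1-5\varepsilon)\min(P,D^-)$. Rank the admissions of all decode instances in their FCFS order $u=1,2,\dots$. Define $d_0=0$ and $d_u=\max(d_{u-1}+1/\lambda,\alpha_u)$.

Call an index $q$ of one decode instance good if it satisfies (G1) and the following condition. For all $x\le x'\le q$, its requests $x,\dots,x'$ bring each prefill instance work at most
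$$\big[x'-x+1+\varepsilon(N+q-x')\big]/\lambda.$$
Apply (12) with $Z=\lambda S/n_P$ and $y=\varepsilon(N+q-x')/n_P-1$, and sum over $x'$ and prefill instances. An index is bad with probability at most $2N^{-6}$. Lemma 5 still applies, because FCFS preserves order within residue classes.

Suppose $\alpha_u>\alpha_{u-1}$. Between these times, each decode instance has a next request that does not fit. Suppose all these indices are good. For $v<u$, bound $F_v$ by looking back to the start of its prefill busy period and summing the new condition over decode instances. This gives
$$F_v\le d_u-\big[(1-\varepsilon)(u-v)-2\varepsilon n_DN\big]/\lambda.$$
If $d_u=\alpha_u$, then at most $(\lambda ht_{\max}+2\varepsilon n_DN)/(1-\varepsilon)$ ranks $v<u$ have $F_v\ge\alpha_u-ht_{\max}$.

A request held just before $\alpha_u$ satisfies $F_x\ge\alpha_u-g_xt_{\max}$, and it lies in its instance's window by Lemma 5. Apply (G1) with $i_x=\lceil(\alpha_u-F_x)/t_{\max}\rceil-1$, and with age $-\infty$ for the request that does not fit. Summing over decode instances gives
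$$(1-\eta)n_DN<n_D+\frac{\lambda\bar g\,t_{\max}+2\varepsilon n_DN}{1-\varepsilon}\le n_D+(1-2\varepsilon)n_DN,$$
which is impossible. Hence $d_u=d_{u-1}+1/\lambda$.

If one of the indices is bad, then $d_u\le d_{u-1}+1/\lambda+(\alpha_u-\alpha_{u-1})$. Any one index remains next in line for at most $n_D\Gamma NS_{\max}+Gt_{\max}\le N^3/\lambda$. The ergodic theorem now gives $\limsup d_u/u\le(1+2N^{-3})/\lambda$, which proves the theorem. ∎
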